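# An Exact Complexity Threshold for Robust Rank Minimization under Low-Order Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization robustly recovers every rank $r$ matrix when $\delta_{tr}<t/(4-t)$, where $t\le4/3$ and $tr\ge2$ is an integer. We show that this bound is the exact computational limit of rank minimization itself. Fix a rank $r$ and an integer order $tr<2r$. Under any bound on $\delta_{tr}$ larger than $t/(4-t)$, it is NP-hard to fit noisy measurements of a rank $r$ matrix, even if the rank and the noise level may be exceeded by arbitrary constant factors. When the rank is part of the input, hardness persists for noiseless data and a constant relative residual, unless NP = RP. For $4/3<t\le3/2$ and each fixed, sufficiently large $r$, we give a polynomial-time algorithm for all $\delta_{tr}$ bounded below $t/(4-t)$, so the threshold is exact there too. Finally, for each rational $t<4/3$, the sparse vector problem remains solvable in polynomial time slightly above $t/(4-t)$.

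## I. Introduction

Let $X\in\mathbb R^{m\times n}$ be a matrix of small rank, observed through a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ as a vector $b$ with $\|\mathcal AX-b\|_2\le\epsilon$. The problem one would like to solve is
$$\min_Y\ \operatorname{rank}(Y)\quad\text{s.t.}\quad\|\mathcal AY-b\|_2\le\epsilon.\tag{1.1}$$
The problem one usually solves is its convex relaxation [1],
$$\min_Y\ \|Y\|_*\quad\text{s.t.}\quad\|\mathcal AY-b\|_2\le\epsilon.\tag{1.2}$$
Their counterparts for sparse vectors are $\ell_0$ and $\ell_1$ minimization. The two problems are compared through the following quantity.

**Definition 1.1.** The restricted isometry constant $\delta_s=\delta_s(\mathcal A)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|V\|_F^2\le\|\mathcal AV\|_2^2\le(1+\delta)\|V\|_F^2$$
whenever $\operatorname{rank}V\le s$. For a matrix $A$ acting on vectors, $\delta_s(A)$ is defined in the same way with $s$-sparse vectors.

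Throughout, $s=tr$ is a positive integer and
$$\delta^*(t)=\frac{t}{4-t}.$$

Early sufficient conditions for the success of nuclear norm minimization include $\delta_{5r}<1/10$ [1], $\delta_{4r}<\sqrt2-1$ [2] and $\delta_r<1/3$ for $r\ge2$ [3]. Cai and Zhang [4] found the sharp condition $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$ and conjectured the bound $\delta^*(t)$ for smaller $t$. Zhang and Li [5] proved the conjecture. Huang, Wang, Zhang and Wang [6] gave its robust matrix form, which is our starting point. R. Y. Zhang [7] recently obtained the same bounds for the LASSO. These sharp bounds are identical for vectors and matrices.

Sharpness of $\delta^*(t)$ means that, above it, two rank $r$ matrices can have the same measurements. The standard example has a one-dimensional kernel, and (1.1) is easy on it. Sharpness therefore does not tell us where (1.1) becomes hard. The hardness results in [8]–[11] carry no restricted isometry promise. Lin, Mirrokni and Woodruff [12] do relate the hardness of sparse least squares to the restricted condition number, but only when that number is large, and under a small-set expansion hypothesis.

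We locate the transition exactly for low orders.

1. For every fixed $r$ and $s<2r$, approximating (1.1) is NP-hard under any bound on $\delta_s$ above $\delta^*(t)$. Hence, for $2\le s\le4r/3$, no polynomial-time method has a better threshold than (1.2) unless P = NP.
2. For $4/3<t\le3/2$ and fixed large $r$, a different algorithm reaches $\delta^*(t)$, which lies above the bound of [4]. The threshold is again exact.
3. When $r$ is part of the input, hardness holds for noiseless data and constant relative accuracy, under randomized reductions.
4. For $t<4/3$, the sparse vector problem stays tractable slightly above $\delta^*(t)$. Loss of uniqueness alone therefore does not cause hardness.

The difference between vectors and matrices has a geometric source. The tangent space to the rank $r$ matrices contains large subspaces whose nonzero elements all have $2r$ equal singular values. These directions are extremal for $\delta^*(t)$, and there are enough of them to encode a satisfiability problem. At a sparse vector, there is essentially only one extremal direction.

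Section II collects the lemmas. Section III states the results, Section IV describes the algorithms, and Section V contains the proofs. Section VI concludes.

## II. Preliminaries

Write $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$ for the singular values of $H$, extended by zeros. We pass from matrices to vectors as in [13]. If $H=\sum_lh_lu_lv_l^\top$ is a singular value decomposition, then $Ax=\mathcal A(\sum_lx_lu_lv_l^\top)$ satisfies $\delta_s(A)\le\delta_s(\mathcal A)$ and $Ah=\mathcal AH$. If $\operatorname{rank}X\le r$, Mirsky's inequality $\|X-H\|_*\ge\sum_l|\sigma_l(X)-\sigma_l(H)|$ gives
$$\sum_{l>r}\sigma_l(H)\le\sum_{l\le r}\sigma_l(H)+\|X-H\|_*-\|X\|_*.\tag{2.1}$$

When $\delta_s(A)\le\delta$, we rescale $A$ so that
$$\ell\|v\|_2^2\le\|Av\|_2^2\le2\|v\|_2^2\quad\text{for all $s$-sparse }v,\tag{2.2}$$
with $\ell=2(1-\delta)/(1+\delta)$. The condition $\delta<\delta^*(t)$ then reads $\ell>2-t$. Splitting an arbitrary $v$ into sorted blocks of size $s$ gives the standard bound
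$$\|Av\|_2\le\sqrt2\,\bigl(\|v\|_2+\|v\|_1/\sqrt s\bigr).\tag{2.3}$$

The first lemma develops the averaging over supports used in [3]–[5]. Its extra freedom is that the two sides of (2.2) may be sampled at different rates. A *weight vector* is a vector $p$ with $0\le p_l\le1/t$ and $\sum_lp_l\le r$. We set $0/0=0$.

**Lemma 2.1.** Assume (2.2) with $s\ge2$. Let $p,p'$ be weight vectors that are positive on the supports of $u,w$, respectively. Then
$$\|Au\|_2^2-\|Aw\|_2^2\ge\sum_l\min\Bigl\{2(u_l^2-w_l^2)-\omega\frac{u_l^2}{p_l},\ \ \ell(u_l^2-w_l^2)-\omega\frac{w_l^2}{p_l'}\Bigr\},\tag{2.4}$$
where $\omega=\dfrac{2-\ell}{t}\cdot\dfrac{\sqrt s}{\sqrt s-1}$.

**Proof.** Put $D_l=\|Ae_l\|_2^2\in[\ell,2]$ and $Q(v)=\|Av\|_2^2-\sum_lD_lv_l^2$. Suppose $v$ has $N$ nonzero entries, and let $\rho=\max\{1,(N-1)/(s-1)\}$. Then
$$-\rho\sum_l(D_l-\ell)v_l^2\le Q(v)\le\rho\sum_l(2-D_l)v_l^2.$$
For $N\le s$ this is (2.2). For $N>s$ it follows by averaging (2.2) over the $s$-subsets of the support.

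Now let $v_l=u_l\xi_l/(tp_l)$, where the $\xi_l$ are independent Bernoulli variables with means $tp_l$. Then $\mathbb EQ(v)=Q(u)$. The sum $\sum_{j\ne l}\xi_j$ has mean and variance at most $s$, so
$$\mathbb E[\rho\mid\xi_l=1]\le\frac{s+\sqrt s}{s-1}=\frac{\sqrt s}{\sqrt s-1}=:\omega_s.$$
Treating $w$ in the same way, we bound the left side of (2.4) from below by
$$\sum_l\Bigl[D_l(u_l^2-w_l^2)-\omega_s(D_l-\ell)\frac{u_l^2}{tp_l}-\omega_s(2-D_l)\frac{w_l^2}{tp'_l}\Bigr].$$
Each summand is affine in $D_l$, so its minimum is attained at $D_l=2$ or $D_l=\ell$. ∎

For $t>4/3$, the relaxation (1.2) can fail below $\delta^*(t)$. The next lemma shows that, up to $t=3/2$, its error is then far from having rank $2r$.

**Lemma 2.2.** Let $r\ge r_0:=10^9$, $4/3<t\le3/2$ and $\delta<\delta^*(t)$. There is $\gamma=\gamma(r,s,\delta)\in(0,1)$ with the following property. If $\delta_s(\mathcal A)\le\delta$, $H\ne0$ and
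$$\|\mathcal AH\|_2\le\gamma\|H\|_F,\qquad\sum_{l>r}\sigma_l(H)\le\sum_{l\le r}\sigma_l(H)+\gamma\|H\|_F,$$
then $\sigma_{2r+1}(H)>\gamma\|H\|_F$.

**Proof.** Suppose not. We obtain a sequence of matrices $A$, satisfying (2.2) with a fixed $\ell>2-t$, and of sorted nonnegative unit vectors $h$, such that
$$\|Ah\|_2\to0,\qquad h_{2r+1}\to0,\qquad\sum_{l>r}h_l\le\sum_{l\le r}h_l+o(1).$$
Pad $h$ with zeros if necessary. The padded coordinates vanish in every vector to which $A$ is applied.

Split $h$ into three blocks $(a,d,z)$, where $a_i=h_i$ and $d_i=h_{2r+1-i}$ for $1\le i\le r$. Put
$$c_i=a_i-d_i,\qquad c=\sum_ic_i,\qquad\Theta=\sum_ia_ic_i.$$
Then $\|z\|_1\le c+o(1)$, $\|z\|_2\to0$ and $\|a\|_2^2\ge1/2-o(1)$. On the indices with $a_i>0$, both $a_i$ and $c_i/a_i$ are nonincreasing. Chebyshev's sum inequality with weights $a_i$ therefore gives
$$\Theta\ge\frac{c\,\|a\|_2^2}{\|a\|_1}\ge\frac{c\,\|a\|_1}{r}.\tag{2.5}$$
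If $u-w=h$ and $|u_l|,|w_l|\le2h_l$, then (2.3) implies
$$\|Au\|_2^2-\|Aw\|_2^2=\langle Ah,A(u+w)\rangle\to0.\tag{2.6}$$
After passing to a subsequence, one of two cases holds throughout. We contradict (2.6) in each.

*Case 1: $c\le\|a\|_1/30$.* We sample sets of fixed size, which avoids the factor $\omega_s$. For $f\in\{a,d\}$, let $\hat f$ be $r/j$ times the restriction of $f$ to a uniformly random $j$-subset of its block. Then $\mathbb E\hat f=f$, $\mathbb E\|\hat f\|_2^2=(r/j)\|f\|_2^2$, and
$$\mathbb E\|A(\hat f-f)\|_2^2=\frac{r/j-1}{r-1}\sum_{i<i'}\|A(f_ie_i-f_{i'}e_{i'})\|_2^2=(r/j-1)D_f\|f\|_2^2,$$
where $D_f\in[2-t,2]$ does not depend on $j$.

Put $j_a=\lfloor3s/5\rfloor$, $j_d=s-j_a$, $j'=\lfloor s/3\rfloor$ and $e=j_a/s-1/2\in[1/20,1/10]$. Note that $j'\ge s/4\ge r/3$. Take
$$u=\bigl((1+2e)a,\ (1-2e)d,\ 0\bigr),\qquad w=(2ea,\ -2ed,\ -z).$$
Sample the first two blocks of $u$ independently with sizes $j_a,j_d$, and those of $w$ with size $j'$. Independently, replace $z$ by the average of $j'$ independent vectors $\|z\|_1e_l$, with $l$ drawn proportionally to $z_l$. This average has expected squared norm at most $\|z\|_2^2+\|z\|_1^2/j'\le3c^2/r+o(1)$.

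Both sampled vectors are $s$-sparse. Writing $u_f,w_f$ for the blocks, (2.2) gives
$$\|Au\|_2^2\ge\sum_f\Bigl[D_f-(D_f-2+t)\frac r{j_f}\Bigr]\|u_f\|_2^2+(\ell-2+t)\|a\|_2^2,$$
$$\|Aw\|_2^2\le\sum_f\Bigl[D_f+(2-D_f)\frac r{j'}\Bigr]\|w_f\|_2^2+\frac{6c^2}r+o(1).$$
Subtract, and consider the coefficient of $\|f\|_2^2$, with the upper sign for $f=a$. It equals $\pm4e$ at $D_f=2$. At $D_f=2-t$ it is at least $\frac12(1\pm4e)-16e^2\ge\pm4e$. Hence
$$\|Au\|_2^2-\|Aw\|_2^2\ge4e\bigl(\|a\|_2^2-\|d\|_2^2\bigr)-\frac{6c^2}r+(\ell-2+t)\|a\|_2^2-o(1).$$
By (2.5), $\|a\|_2^2-\|d\|_2^2\ge\Theta\ge30c^2/r$. The right side is thus at least $(\ell-2+t)/2-o(1)$, contradicting (2.6).

*Case 2: $c>\|a\|_1/30$.* Now $\Theta\ge\|a\|_2^2/30$. We apply Lemma 2.1 with $\ell$ replaced by $2-t\ge1/2$, so that $\omega=\omega_s$.

For each $i$, put $\mu=d_i/a_i$ (with $\mu=1$ if $a_i=0$) and read $\theta,y,\alpha,\alpha'$ from the table. Always keeping $u-w=h$, set

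- $w=\theta a_i/2$, $p=2/3$ and $p'=\theta$ at the coordinate of $a_i$;
- $u=yd_i$, $p=\alpha$ and $p'=\alpha'$ at the coordinate of $d_i$.

| range of $\mu$ | $\theta$ | $y$ | $\alpha$ | $\alpha'$ | $V(\mu)$ |
|---|---|---|---|---|---|
| $[0,\frac14]$ | $0$ | $\frac12$ | $\frac1{12}$ | $\frac1{12}$ | $\frac12-3\mu^2-\frac{10}{21}(1-\mu)^2$ |
| $(\frac14,\frac12]$ | $0$ | $\frac12$ | $\frac14$ | $\frac14$ | $\frac12-\mu^2-\frac34(1-\mu)^2$ |
| $(\frac12,\frac45]$ | $0$ | $\frac23$ | $\frac13$ | $\frac2{15}$ | $\frac12-\frac23\mu^2-\frac{15}{13}(1-\mu)^2$ |
| $(\frac45,1]$ | $\frac23$ | $\frac23$ | $\frac13$ | $\frac2{15}$ | $\frac23-\frac23\mu^2-5(1-\mu)^2$ |

Out of one unit of each weight, the pair leaves $\beta_i=1/3-\alpha$ and $\beta_i'=1-\theta-\alpha'$ unused. Put $B=\sum_i\beta_i$, $B'=\sum_i\beta_i'$ and $\bar c=\max\{c,\|z\|_1\}$. On the third block, set
$$u=\frac{\sqrt B}{\sqrt B+\sqrt{B'}}\,z,\qquad p=\frac{Bz}{\bar c},\qquad p'=\frac{B'z}{\bar c}.$$
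Since $\|z\|_\infty\to0$ and $c$ is bounded below, $p$ and $p'$ are eventually weight vectors.

Let $\kappa_i=(\sqrt{\beta_i}+\sqrt{\beta_i'})^2$. By Cauchy–Schwarz, $\sum_i\kappa_i\le(\sqrt B+\sqrt{B'})^2$ and $c^2\le(\sum_i\kappa_i)(\sum_ic_i^2/\kappa_i)$. The third block therefore contributes to (2.4) at least
$$-2\|z\|_2^2-\frac{\omega\bar c^{\,2}}{(\sqrt B+\sqrt{B'})^2}\ge-\omega\sum_i\frac{c_i^2}{\kappa_i}-o(1).$$

At $\omega=1$, substitution shows that the three terms of $a_i^2V(\mu)$ are lower bounds for, respectively, the summand of (2.4) at $a_i$, the summand at $d_i$, and $-c_i^2/\kappa_i$. Restoring $\omega$ costs at most $(8/3+3+5)(\omega-1)a_i^2$.

Each $V$ is concave. Checking the endpoints of its range gives $V(\mu)\ge(1-\mu)/64$. Consequently,
$$\|Au\|_2^2-\|Aw\|_2^2\ge\frac\Theta{64}-11(\omega-1)\|a\|_2^2-o(1)\ge\Bigl(\frac1{1920}-\frac{11}{\sqrt s-1}\Bigr)\|a\|_2^2-o(1).$$
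The bracket is positive for $r\ge r_0$, again contradicting (2.6). ∎

The next lemma describes the nearly extremal vectors when $t<4/3$. Fix such a $t$, and consider a sequence of pairs $(A,k)$ with $k\to\infty$ and $\delta_{tk}(A)\le\delta^*(t)+o(1)$. Call a corresponding sequence of vectors $h$ *critical* if

- $\|h\|_1\le2k+o(k)$ and $\|Ah\|_2=o(\|h\|_2)$;
- some $k$ entries of $h$ have $\ell_1$ norm at least $k-o(k)$.

**Lemma 2.3.** (i) Let $h$ be critical. Put $\bar h_l=\operatorname{sgn}h_l$ if $|h_l|\ge1/2$, and $\bar h_l=0$ otherwise. Then
$$\|\bar h\|_1=2k+o(k),\qquad\|h-\bar h\|_1+\|h-\bar h\|_2^2=o(k).$$

(ii) If $h,h'$ are critical and some $k$ entries of $(h+h')/2$ have $\ell_1$ norm at least $k-o(k)$, then $\|h-h'\|_2^2=o(k)$.

**Proof.** We may assume $h\ge0$ and $\ell=2-t-o(1)$, so that $\omega\to1$. Write $h=f+g$, where $f$ consists of the $k$ largest entries, and put $\alpha=\|f\|_1/k\ge1-o(1)$. Then
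$$\|g\|_\infty\le\alpha,\qquad\|g\|_1\le(2-\alpha+o(1))k,\qquad B:=\max\{\alpha k,\|g\|_1\}=(\alpha+o(1))k.$$

For $\zeta\ge0$, let $\xi=(1+2\zeta)^2/(1-2\zeta)^2$. Since $t<4/3$, every sufficiently small $\zeta$ satisfies $\xi<3$ and $4-2t-1/(4-\xi)>1$. Apply Lemma 2.1, with $r=k$, to the following choice:

- on the first block, $u=3f/2$, $w=f/2$, $p=3/4$ and $p'=1-\xi/4$;
- on the second block, $u=(1/2-\zeta)g$, $w=-(1/2+\zeta)g$, $p=kg/(4B)$ and $p'=\xi p$.

Here $u-w=h$, and both $\|h\|_2$ and $\|h\|_1/\sqrt k$ are $O(\|f\|_2)$. By (2.3), the left side of (2.4) is $o(\|f\|_2^2)$. We obtain
$$(1-o(1))\|f\|_2^2\le4\zeta\|g\|_2^2+(1+o(1))(1-2\zeta)^2\alpha\|g\|_1.\tag{2.7}$$

Taking $\zeta=0$ gives
$$\alpha^2k\le\|f\|_2^2\le(1+o(1))\alpha\|g\|_1\le k+o(k).$$
Thus $\alpha\to1$, and both $\|f\|_2^2$ and $\|g\|_1$ equal $k+o(k)$. For each small $\zeta>0$, (2.7) now gives $\|g\|_2^2\ge(1-\zeta-o(1))k$.

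It follows that $\sum(f_l-1)^2=o(k)$ over the first block and $\sum g_l(\alpha-g_l)=o(k)$ over the second. Hence $\sum_lh_l|1-h_l|=o(k)$. Both $|h_l-\bar h_l|$ and $(h_l-\bar h_l)^2$ are at most $2h_l|1-h_l|$, which proves (i).

In (ii), the midpoint is also critical. By (i), all three vectors have squared norm $2k+o(k)$, and the parallelogram law applies. ∎

The remaining lemmas serve the reductions. Call a matrix *flat* if its nonzero singular values are equal. The following construction extends the projection example of [3] to kernels of any dimension.

**Lemma 2.4.** Let $0<t<2$ and $\delta>\delta^*(t)$. There are $\eta_0\in(0,1)$ and a rational $\lambda>0$, depending only on $t$ and $\delta$, with the following property. Let $\mathcal F=X_0+\mathcal K$ be an affine space of matrices. Suppose that for each nonzero $H\in\mathcal K$ there is a flat $H_0$ with
$$\operatorname{rank}H_0\ge2(1-\eta_0)r,\qquad\|H-H_0\|_F\le\eta_0\|H_0\|_F.$$
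Then $\mathcal A=\lambda P_{\mathcal K^\perp}$ and $b=\mathcal AX_0$ satisfy
$$\delta_{tr}(\mathcal A)\le\delta,\qquad\|\mathcal AY-b\|_2=\lambda\operatorname{dist}(Y,\mathcal F).$$

**Proof.** Let $V$ have rank at most $tr$ and $\|V\|_F=1$. Then
$$\langle V,H\rangle\le\Bigl(\sqrt{\tfrac{t}{2(1-\eta_0)}}+\eta_0\Bigr)\|H_0\|_F,\qquad\|H\|_F\ge(1-\eta_0)\|H_0\|_F.$$
So $\|P_{\mathcal K}V\|_F^2\le t/2+O(\eta_0)$, and $\|\mathcal AV\|_2^2$ lies between $\lambda^2(1-t/2-O(\eta_0))$ and $\lambda^2$. As $\eta_0\to0$ and $\lambda^2\to4/(4-t)$, these bounds tend to $1-\delta^*(t)$ and $1+\delta^*(t)$. The formula for the residual is immediate. ∎

If $\mathcal F$ is rational, then $\mathcal A$ and $b$ are rational and computable in polynomial time.

Guruswami, Ren and Tang [11] used moment matrices to create rank gaps over finite fields. We need a real version with a bound on singular values.

**Lemma 2.5.** Fix $j\ge1$. From a 3-CNF formula, one can construct in polynomial time a rational affine space $\mathcal W$ of symmetric $M\times M$ matrices, possibly empty, such that:

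- if the formula is satisfiable, then $\mathcal W$ contains $vv^\top$ for some $v\in\{0,1\}^M$ with $v_1=1$;
- otherwise, $\sigma_{2^j}(W)\ge8^{-j}$ for every $W\in\mathcal W$.

**Proof.** Consider real functions $L$ on the subcubes of codimension at most $6j$ of the Boolean cube, with $L(\emptyset)=0$. Impose three linear conditions:

1. $L$ equals $1$ on the whole cube.
2. $L$ is additive when a subcube of codimension less than $6j$ is split along a variable.
3. $L(Q)=0$ if some clause is false throughout $Q$.

Let $\mathcal W$ consist of the matrices $(L(Q\cap Q'))$, indexed by the subcubes of codimension at most $3j$, with the whole cube first. The point mass at a satisfying assignment proves the first claim.

Suppose the formula is unsatisfiable. Let $Q$ have codimension at most $3j-3$ and $L(Q)\ne0$. For each clause, additivity provides an assignment to its variables that cuts out a subcube $Q'\subseteq Q$ with $|L(Q')|\ge|L(Q)|/8$. This assignment satisfies the clause, by condition 3. If these partial assignments agreed pairwise, they would combine to satisfy the formula. So two of the subcubes $Q'$ are disjoint.

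Starting from the whole cube, $j$ rounds of this splitting give $2^j$ disjoint subcubes with $|L|\ge8^{-j}$. They index a diagonal principal submatrix of $W$, and the second claim follows. ∎

The next lemma is a quantitative form of a standard reduction; compare [14].

**Lemma 2.6.** For each $R\ge1$ there is an integer $\Sigma$ for which the following is NP-hard. Given a rational affine space $\mathcal Y\subseteq\mathbb R^{\Sigma k}$, distinguish between:

- YES: $\mathcal Y$ contains a $0/1$ vector with $k$ ones;
- NO: every $y\in\mathcal Y$ has more than $Rk$ entries of modulus at least $\Sigma^{-2}$.

**Proof.** We use Label Cover [15], [16]. An instance is a bipartite graph, regular on its $k$ left vertices, with a map $\pi_e:[\Sigma]\to[\Sigma]$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label. For a suitable $\Sigma$, it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies less than a $1/R$ fraction.

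Let $\mathcal Y$ be the set of vectors $(y_{u,\alpha})$ for which there exists $(y'_{v,\beta})$ with
$$\sum_\beta y'_{v,\beta}=1,\qquad y'_{v,\beta}=\sum_{\alpha:\,\pi_e(\alpha)=\beta}y_{u,\alpha}\quad\text{for all }e=(u,v)\text{ and all }\beta.$$
A satisfying labeling gives the YES case.

Given any $y\in\mathcal Y$, label each right vertex $v$ by some $\beta$ with $|y'_{v,\beta}|\ge1/\Sigma$. Every edge $(u,v)$ then has a consistent label $\alpha$ with $|y_{u,\alpha}|\ge\Sigma^{-2}$. Label $u$ uniformly at random among its $n_u$ labels with entries this large. The expected fraction of satisfied edges is at least $k^{-1}\sum_u1/n_u\ge k/\sum_un_u$. In the NO case, this forces $\sum_un_u>Rk$. ∎

We also need a standard almost Euclidean embedding; compare [17].

**Lemma 2.7.** Let $\eta\in(0,1)$, and let $d$ be a sufficiently large constant depending on $\eta$. In time polynomial in $N$, one can sample rational $d\times2N$ matrices $G_1,\dots,G_N$ such that, with probability at least $0.9$,
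$$\sum_i\bigl(\|G_ix\|_2-\|x\|_2/\sqrt N\bigr)^2\le\eta^2\|x\|_2^2\quad\text{for all }x.\tag{2.8}$$

**Proof.** Take independent centered Gaussian entries of variance $1/(dN)$, and stack the $G_i$ into a matrix $G$. For a unit vector $x$, let $F(x)^2$ be the left side of (2.8). Then $\mathbb EF(x)^2\le2/d$, and $F(x)$ is a $1$-Lipschitz function of $Gx$. Hence $F(x)>\sqrt{2/d}+\eta/4$ with probability at most $\exp(-\eta^2dN/32)$.

Take a union bound over an $\eta/8$-net of size at most $(24/\eta)^{2N}$. For large $d$, with probability at least $0.99$, the bound holds on the net and $\|G\|\le2$. Then $F\le3\eta/4$ on the whole sphere. Sampling the entries to inverse polynomial accuracy preserves (2.8). ∎

Finally, we recall the known positive result.

**Theorem 2.1** ([5], [6] for $t<4/3$; [4] for $t=4/3$). Let $2\le s\le4r/3$ and $\delta_s(\mathcal A)\le\delta<\delta^*(t)$. If $\operatorname{rank}X\le r$ and $\|\mathcal AX-b\|_2\le\epsilon$, then every solution $X^*$ of (1.2) satisfies $\|X-X^*\|_F\le C(t,\delta)\,\epsilon$.

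Its proofs use only that $X^*$ is feasible and $\|X^*\|_*\le\|X\|_*$.

## III. Main results

An instance of $\mathrm{RM}(r,s,\delta)$ consists of rational data $(\mathcal A,b,\epsilon)$ with $\epsilon>0$, written in binary. It is promised that $\delta_s(\mathcal A)\le\delta$ and that some $X$ of rank at most $r$ satisfies $\|\mathcal AX-b\|_2\le\epsilon$. A *$(K,C)$-solution* is any matrix $Y$ with
$$\operatorname{rank}Y\le Kr,\qquad\|\mathcal AY-b\|_2\le C\epsilon.$$
We do not require $Y$ to be close to $X$, so the problem makes sense without uniqueness.

**Theorem 3.1.** Fix integers $1\le s<2r$, a number $\delta>\delta^*(s/r)$, and constants $K,C\ge1$. Finding a $(K,C)$-solution of $\mathrm{RM}(r,s,\delta)$ is NP-hard.

**Theorem 3.2.** Fix $r\ge r_0$, an integer $s$ with $4r/3<s\le3r/2$, and $\delta<\delta^*(s/r)$. A deterministic polynomial-time algorithm returns, on every instance of $\mathrm{RM}(r,s,\delta)$, a matrix $Y$ of rank at most $r$ with $\|X-Y\|_F\le C(r,s,\delta)\,\epsilon$.

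**Corollary 3.1.** Fix $r$ and $s=tr\ge2$. Assume that $t\le4/3$, or that $t\le3/2$ and $r\ge r_0$.

1. If $\delta<t/(4-t)$, a $(1,C)$-solution of $\mathrm{RM}(r,s,\delta)$ can be found in polynomial time for some constant $C$.
2. If $\delta>t/(4-t)$, finding a $(K,C)$-solution is NP-hard for all constants $K,C\ge1$.

**Remark 3.1.** For $t=1$, the transition occurs at $\delta_r=1/3$ for every $r\ge2$. For $t=3/2$ and fixed even $r\ge r_0$, it occurs at $3/5$. The sharp bound of [4] for (1.2) at that order is $1/\sqrt3\approx0.577$.

**Remark 3.2.** For $t\le4/3$, the running time is also polynomial in $r$. The algorithm of Theorem 3.2 is not, and we have not optimized $r_0$.

In the proof of Theorem 3.1, $\epsilon$ is polynomially small. The next result shows that, when the rank may grow, neither noise nor high accuracy is needed for hardness.

**Theorem 3.3.** Fix a rational $t\in(0,2)$, a number $\delta>\delta^*(t)$, and $K\ge1$. There is $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability at least $2/3$.

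The input is $(\mathcal A,b,r)$, where $tr$ is an integer, $\delta_{tr}(\mathcal A)\le\delta$, and $b=\mathcal AX$ for a real matrix $X$ of rank at most $r$. The task is to find $Y$ with $\operatorname{rank}Y\le Kr$ and $\|\mathcal AY-b\|_2\le c\|b\|_2$.

Sparse vectors behave differently, even with the sparsity as part of the input.

**Theorem 3.4.** For each rational $t\in(0,4/3)$, there are constants $\delta>\delta^*(t)$, $C$ and $k_0$, and a deterministic polynomial-time algorithm, with the following property.

Let $(A,b,k,\epsilon)$ be given, with $\epsilon>0$, $tk$ an integer and $\delta_{tk}(A)\le\delta$. If some $k$-sparse $x$ satisfies $\|Ax-b\|_2\le\epsilon$, the algorithm returns a $k$-sparse $\hat x$ with $\|A\hat x-b\|_2\le C\epsilon$. For $k\ge k_0$, it also returns a list that contains a vector within distance $C\epsilon$ of each such $x$.

**Remark 3.3.** Unless P = NP, the vector and matrix problems thus have different computational thresholds for every rational $t<4/3$. List decoding of sparse approximations was studied earlier in [18].

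## IV. Solution algorithms

Convex programs and singular value decompositions are computed to exponentially small error by standard polynomial-time methods. Low-rank matrices are stored in factored form. Our estimates have enough slack to absorb these errors, so we generally suppress them.

### A. Low-rank matrices

Take a rational $\gamma$ as in Lemma 2.2, and put
$$\theta=\gamma/8,\qquad\eta=\gamma^2\theta/128,\qquad N=\lceil32r/\gamma^2\rceil.$$
Start with $Y_0=0$ and $\Delta=(\|b\|_1+\epsilon)/\gamma$. While $\epsilon\le\eta\Delta$, grow a tree of depth $\lceil64\gamma^{-2}\ln(1/\theta)\rceil$ rooted at $Y_0$.

To generate the children of a node $Y$, do the following for each $\tau\in\eta\Delta\mathbb Z$ with $|\tau-\|Y\|_*|\le2\sqrt r\,\Delta$.

1. Compute the Frobenius projection $Z$ of $Y$ onto $\{Z:\|\mathcal AZ-b\|_2\le2\epsilon,\ \|Z\|_*\le\tau\}$. Skip $\tau$ if this set is empty.
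2. Put $G=Z-Y$, and let $G'$ be its best rank $N$ approximation. Let $P$ project onto the sum of the column spaces of $Y$ and $G'$, and let $Q$ project onto the sum of their row spaces.
3. Form an $\eta\Delta$-net of $\{V:V=PVQ,\ \|V-Y\|_F\le\Delta\}$. Add the best rank $r$ approximation of each net point as a child.

Replace $Y_0$ by the node of least residual $\|\mathcal AY-b\|_2$, and halve $\Delta$. When the loop ends, return $Y_0$.

### B. Sparse vectors

For $g\in\{0,\pm1\}^n$ and $0\le\lambda\le1/2$, consider the convex program
$$\min_{z'}\ \|z'\|_1-\lambda\langle g,z'\rangle\quad\text{s.t.}\quad\|Az'-b\|_2\le2\epsilon.\tag{4.1}$$
It suffices to solve it with objective error at most $\epsilon$.

1. Solve (4.1) with $\lambda=0$. Call the solution $z$ and put it in the list.
2. For each nonempty set $S=\{l:|z_l|\ge\alpha\}$ with $\alpha>0$, compute a unit vector $v$ supported on $S$ that minimizes $\|Av\|_2$.
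3. For each such $S$, each $g\in\{-\operatorname{sgn}z_S,\ \operatorname{sgn}v,\ -\operatorname{sgn}v\}$ and each $\lambda\in\{1/2,1/3,\dots,1/k\}$, add a solution of (4.1) to the list.

The list has $O(nk)$ members.

## V. Proofs of main results

**Proof of Theorem 3.1.** Choose $j$ with $2^j>K$, and apply Lemma 2.5 to a given formula. If $\mathcal W$ is empty, the formula is unsatisfiable. Otherwise, take $\eta_0,\lambda$ from Lemma 2.4 and an inverse polynomial rational number $\eta$ with
$$0<\eta<\min\Bigl\{\eta_0,\ \frac{8^{-j}}{2CrM^2}\Bigr\}.$$
For $W\in\mathcal W$, put $v=We_1$ and $f=\operatorname{vec}W$, and define
$$X(W)=I_r\otimes\begin{pmatrix}1&\eta^2v^\top&\eta^3f^\top\\ \eta^2v&\eta^4W&0\\ \eta^3f&0&0\end{pmatrix}.$$
These matrices form a rational affine space $\mathcal F$.

Let $H=X(W)-X(W')\ne0$. Deleting its central blocks leaves a matrix $H_0=I_r\otimes(e_1g^\top+ge_1^\top)$, where $g\perp e_1$ and $\|g\|_2\ge\eta^3\|W-W'\|_F$. This matrix is flat of rank $2r$, and
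$$\|H-H_0\|_F=\sqrt r\,\eta^4\|W-W'\|_F\le\eta\|H_0\|_F.$$
Lemma 2.4 therefore provides $(\mathcal A,b)$ with $\delta_s(\mathcal A)\le\delta$. Put $\epsilon=2\lambda r\eta^5M^2$.

If the formula is satisfiable, take $W=vv^\top$ as in Lemma 2.5, and let $x=(1,\eta^2v,\eta^3f)$. Since $\|v\|_2^2\le M$ and $\|f\|_2\le M$,
$$\|X(W)-I_r\otimes xx^\top\|_F^2\le r\,(2\eta^{10}M^3+\eta^{12}M^4)\le(\epsilon/\lambda)^2.$$
So the rank $r$ matrix $I_r\otimes xx^\top$ has residual at most $\epsilon$, and the promise holds.

If the formula is unsatisfiable, the submatrix $I_r\otimes\eta^4W$ of every $X(W)$ has more than $Kr$ singular values of size at least $\eta^48^{-j}$. Every $Y$ of rank at most $Kr$ then has residual at least $\lambda\eta^48^{-j}>C\epsilon$.

Thus a $(K,C)$-solution exists exactly when the formula is satisfiable. Running a solver for its allotted time and checking its output decides 3-SAT. ∎

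**Proof of Theorem 3.2.** Any $H$ of rank at most $2r$ satisfies the second hypothesis of Lemma 2.2 and has $\sigma_{2r+1}(H)=0$. Splitting $H$ into two parts of rank at most $r$ for the upper bound, we get
$$\gamma\|H\|_F\le\|\mathcal AH\|_2\le2\|H\|_F.\tag{5.1}$$
In particular, $\|X-Y_0\|_F\le\Delta$ initially. We show that each pass through the loop preserves this inequality.

Let $Y$ be a node with $\rho:=\|X-Y\|_F\in[\theta\Delta,\Delta]$. Since $\|X-Y\|_*\le\sqrt{2r}\,\rho$, one of the values of $\tau$ satisfies
$$\|X\|_*+\eta\Delta\le\tau\le\|X\|_*+2\eta\Delta.$$
For this value, $X$ is an interior point of the convex set in step 1. The projection inequality $\langle X-Z,Z-Y\rangle\ge0$ gives
$$\langle X-Y,G\rangle\ge\|G\|_F^2.\tag{5.2}$$

We claim that $\|G\|_F\ge\gamma\rho/2$. Otherwise, $H=X-Z=(X-Y)-G$ satisfies $\|H\|_F\ge\rho/2$ and
$$\sigma_{2r+1}(H)\le\|G\|_F<\gamma\|H\|_F.$$
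Moreover, $\|\mathcal AH\|_2\le3\eta\Delta\le\gamma\|H\|_F$, and the excess in (2.1) is at most $2\eta\Delta\le\gamma\|H\|_F$. This contradicts Lemma 2.2.

The spectral norm of $G-G'$ is at most $\|G\|_F/\sqrt N$. By (5.2) and the claim,
$$\langle X-Y,G'\rangle\ge\|G\|_F^2-\sqrt{2r/N}\,\rho\,\|G\|_F\ge\tfrac12\|G\|_F^2.$$
Since $G'=PG'Q$, it follows that $\|P(X-Y)Q\|_F\ge\gamma\rho/4$. Since also $Y=PYQ$,
$$\|X-PXQ\|_F^2=\rho^2-\|P(X-Y)Q\|_F^2\le(1-\gamma^2/16)\rho^2.$$
The matrix $PXQ$ has rank at most $r$ and belongs to the set covered in step 3. Some child is therefore within $2\eta\Delta$ of $PXQ$, and hence within $(1-\gamma^2/64)\rho$ of $X$.

By the choice of depth, some node is within $\theta\Delta$ of $X$. By (5.1), the node of least residual is within $(2\theta\Delta+2\epsilon)/\gamma\le\Delta/2$ of $X$. This proves the invariant, and the final error is less than $\epsilon/\eta$.

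The nets have dimension at most $(r+N)^2$, so the size of each tree depends only on $r,s,\delta$. There are $O(\log(2+\|b\|_1/\epsilon))$ passes. ∎

**Proof of Corollary 3.1.** Use Theorem 3.2, or truncate the solution in Theorem 2.1 to rank $r$. Either way, we obtain $Y$ of rank at most $r$ with $\|X-Y\|_F=O(\epsilon)$. Since $X-Y$ has rank at most $2r$, (2.3) gives a residual of size $O(\epsilon)$. The second statement is Theorem 3.1. ∎

**Proof of Theorem 3.3.** We use anticommuting matrices, which Briët, Regev and Saket [19] used in a different hardness reduction. Here they replace the approximate rank drop in Theorem 3.1 by an exact one.

*Construction.* Take $\eta_0,\lambda$ from Lemma 2.4, and let $\eta\le\eta_0/3$ be a negative power of $2$. Apply Lemma 2.6 with $R=(2K+1)/\eta$, and put $N=\Sigma k$. We may assume that $\mathcal Y$ is nonempty. Sample $G_1,\dots,G_N$ as in Lemma 2.7. Choose $d$ so large that, with $D=2^d$, the number $\eta D$ is an integer exceeding the denominator of $t$.

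For $g\in\mathbb R^d$, put
$$\Gamma(g)=\sum_{a=1}^dg_a\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-a)}.$$
This matrix is symmetric and satisfies $\Gamma(g)^2=\|g\|_2^2I_D$. For $x=(y,z)\in\mathcal Y\times\mathbb R^N$, define
$$X(x)=\bigoplus_{i=1}^N\begin{pmatrix}(8/\eta)I_D&\Gamma(G_ix)\\ \Gamma(G_ix)&\eta z_iI_D\end{pmatrix}\ \oplus\ \Bigl(\frac\eta\Sigma\operatorname{diag}(y)\otimes I_{\eta D\Sigma}\Bigr).$$
These matrices form a rational affine space $\mathcal F$. Define $(\mathcal A,b)$ from $\mathcal F$ as in Lemma 2.4. Choose an integer $r$ such that $tr$ is an integer and
$$(1+2\eta)DN\le r\le(1+3\eta)DN.$$

*Restricted isometry.* Assume (2.8). A nonzero direction $H$ of $\mathcal F$ is given by the formula for $X(x)$ without the blocks $(8/\eta)I_D$, for some $x\ne0$. Form $H_0$ by keeping only the blocks $\Gamma(G_ix)$ and rescaling each $G_ix$ to length $\|x\|_2/\sqrt N$. If $G_ix=0$, use any vector of that length.

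Then $H_0$ is flat of rank $2DN\ge2(1-\eta_0)r$, and $\|H_0\|_F^2=2D\|x\|_2^2$. By (2.8),
$$\|H-H_0\|_F^2\le2D\eta^2\|x\|_2^2+D\eta^2\|z\|_2^2+D\eta^3\|y\|_2^2\le\eta_0^2\|H_0\|_F^2.$$
Hence $\delta_{tr}(\mathcal A)\le\delta$.

*YES case.* Assume (2.8), and fix a $0/1$ vector $y\in\mathcal Y$ with $k$ ones. By Brouwer's theorem, there is $z\in[0,1]^N$ such that
$$z_i=\min\{1,\ \|G_i(y,z)\|_2^2/8\}\quad\text{for all }i.$$
Put $x=(y,z)$, so that $\|x\|_2^2\le2N$.

If $\|G_ix\|_2^2\le8$, the Schur complement of the $i$th block vanishes, and that block has rank $D$. Every other index contributes more than $2$ to the left side of (2.8), so there are at most $\eta^2N$ such indices. Therefore
$$\operatorname{rank}X(x)\le DN+\eta^2DN+\eta DN\le r,\qquad b=\mathcal AX(x).$$
The norm estimates above also give $\|X(x)\|_F^2\le(64/\eta^2+16)DN$. Thus $\|b\|_2\le9\lambda\sqrt{DN}/\eta$.

*NO case.* For every choice of the $G_i$, the last block of every $X(x)$ has more than
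$$R\eta DN=(2K+1)DN\ge Kr+DN$$
singular values of size at least $\eta\Sigma^{-3}$. By the Eckart–Young theorem, every $Y$ of rank at most $Kr$ has residual at least $\lambda\eta\Sigma^{-3}\sqrt{DN}$.

Take $c=\eta^2\Sigma^{-3}/10$. Run the supposed algorithm, and accept if its output has rank at most $Kr$ and residual less than $\lambda\eta\Sigma^{-3}\sqrt{DN}$. A NO instance is never accepted. A YES instance is accepted with probability at least $0.9\cdot\frac23>\frac12$. Hence NP = RP. ∎

**Proof of Theorem 3.4.** We first prove the claim about the list. If no $\delta,C,k_0$ work, there is a sequence of instances and $k$-sparse solutions $x$ such that $k\to\infty$, $\delta_{tk}(A)\le\delta^*(t)+o(1)$, and $\epsilon=o(\|x-z'\|_2)$ uniformly over the list members $z'$.

Let $T=\operatorname{supp}x$. To each list member associate $h'=2k(x-z')/\|x-z'\|_1$, and let $h$ be the vector associated with $z$. Uniformly over the list, $\|Ah'\|_2=o(\|h'\|_2)$. Define
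$$\nu=\max_{z'}\Bigl[\Bigl(\frac{\|h'_T\|_1}k-1\Bigr)_++\frac{\epsilon}{\|x-z'\|_1}\Bigr].$$
Any sequence of vectors $h'$ with $\|h'_T\|_1\ge k$ is critical. So Lemma 2.3(i) gives $\nu\to0$.

Compare $z'$ with $x$ in (4.1), and use $\|z'\|_1\ge\langle\operatorname{sgn}x,z'\rangle+\|z'_{T^c}\|_1$. This yields
$$\|h'_{T^c}\|_1+\lambda\langle g,h'\rangle\le\langle\operatorname{sgn}x,h'\rangle+2\nu k\le\|h'_T\|_1+2\nu k.\tag{5.3}$$
Suppose $\lambda\to0$. Then (5.3) shows that $h'$ is critical, and that $\|h'_{T^c}\|_1$ and $\langle\operatorname{sgn}x,h'\rangle$ both equal $k+o(k)$. This applies in particular to $h$. By Lemma 2.3(ii),
$$\|h'-h\|_2^2=o(k)\quad\text{whenever }\lambda\to0.\tag{5.4}$$

Next we find, along a subsequence, a vector $g$ used by the algorithm and a constant $c_1>0$ such that
$$\|g\|_2^2=O(k),\qquad\langle g,h\rangle\ge c_1k.\tag{5.5}$$
For the analysis, rescale $x$ and $z$ so that $h=x-z$. Let $S=\{l:|z_l|\ge1/2\}$, which is one of the sets in step 2. Outside $T$ we have $z=-h$, so $|S\setminus T|=k+o(k)$. Pass to a subsequence on which $|S\cap T|/k\to\beta\le1$.

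If $\beta<1$, take $g=-\operatorname{sgn}z_S$. Then
$$\langle g,h\rangle\ge\|h_{S\setminus T}\|_1-\|h_{S\cap T}\|_1\ge(1-\beta-o(1))k.$$

If $\beta=1$, then $|S|=2k+o(k)$, and $\bar h$ has only $o(k)$ nonzero entries outside $S$. Lemma 2.3(i) and (2.3) give $\|Ah_S\|_2=o(\|h_S\|_2)$. Hence the vector $v$ of step 2 satisfies $\|Av\|_2=o(\|v\|_2)$.

Rescale $v$ so that $\|v\|_1=2k$. Its $k$ largest entries have $\ell_1$ norm at least $2k^2/|S|$, so $v$ is critical. Both $\bar v$ and $\bar h$ are then nonzero on all but $o(k)$ elements of $S$. After replacing $v$ by $-v$ if necessary, they have the same nonzero value in at least $k-o(k)$ places. Lemma 2.3(ii) gives $\|v-h\|_2^2=o(k)$. Thus $g=\operatorname{sgn}v$ satisfies $\langle g,h\rangle=2k+o(k)$, and (5.5) holds in both cases.

Choose $\lambda\in\{1/2,\dots,1/k\}$ with $\lambda\to0$ and $\nu/\lambda\to0$. Let $h'$ correspond to $(g,\lambda)$. Combining (5.3)–(5.5),
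$$\lambda(c_1-o(1))k\le\lambda\langle g,h'\rangle\le\|h'_T\|_1-\|h'_{T^c}\|_1+2\nu k\le4\nu k.$$
This contradiction proves the claim about the list.

To obtain $\hat x$, keep the $k$ largest entries of each list member and return the resulting vector of least residual. Truncation at most doubles the distance to $x$, so (2.3) bounds this residual by $O(\epsilon)$. For $k<k_0$, solve the least squares problem on every support of size $k$. ∎

## VI. Conclusion

For $2\le tr\le4r/3$, the value $t/(4-t)$ separates polynomial time from NP-hardness for robust rank minimization, and nuclear norm minimization attains it. For fixed $r\ge r_0$, the same value is the threshold up to $t=3/2$. For $t<4/3$, sparse vectors remain tractable slightly beyond it.

Our results do not decide the boundary case $\delta=t/(4-t)$, the matrix threshold for $t>3/2$, or the exact vector threshold. They also leave open whether Theorem 3.2 holds for all ranks with a running time polynomial in $r$.
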